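# Convergence and Chaos in Recursive Asymptotic Regression Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The asymptotic regression estimator of a density or Poisson intensity is computed recursively, each estimate supplying the weight for the penalized least-squares problem that defines the next. We study this recursion on an interval, with a penalty on the $p$th derivative and natural boundary conditions. It converges for all samples, all smoothing parameters, and all positive Lipschitz starting functions exactly when $p=1$ and the unit-mass constraint is omitted.

In that case, an exact descent identity gives a geometric rate that does not depend on the data. The limit is the pseudo-likelihood estimator of Jeon and Lin. For large sample sizes, it is not a penalized likelihood estimator for any data-independent penalty. When the mass constraint is imposed, there are a smoothing parameter and samples for which the recursion has a two-cycle.

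For every $p\ge2$ and every smoothing parameter, with or without the constraint, two steps of the recursion imitate any prescribed continuous map of an interval, on a suitable open set of samples of each large size. This yields permanent oscillation from the uniform start, cycles of every even period, and chaotic orbits.

## 1. Recursive AR Estimation

### 1.1 Background

In many estimation problems, the proper weights for least squares depend on the quantity being estimated. The usual remedy is to guess the weights, fit, revise the weights, and repeat. For Poisson and related models, Charnes, Frome, and Yu [1] show that a fixed point of this procedure solves the likelihood equations. A fixed point need not be reached, however. Marschner [12] gives numerical examples of failure, and Dembinski, Schmelling, and Waldi [3] observe oscillation when a fitted parameter is close to zero.

Collins [2] develops a nonparametric version of the procedure, called asymptotic regression (AR) estimation. Its distinctive feature is that the reciprocal of the current estimate weights the roughness penalty as well as the fit. The rates of convergence in [2] concern one step with a fixed weight. About the whole sequence, Theorems 3.5 and 3.14 of [2] assert that if it converges, then its limit is a maximum penalized likelihood estimator. The penalty is specified only by its derivative, and is compared to that of Good and Gaskins [7]. (See Eggermont and LaRiccia [6] for the theory of the latter.)

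### 1.2 Introduction

We ask whether the AR recursion minimizes anything, and whether it must converge. For the penalties defined in section 1.3, the answer is as follows.

| | without the mass constraint | with the mass constraint |
|---|---|---|
| $p=1$ | always converges geometrically | can cycle, for some smoothing parameter |
| $p\ge2$ | can be chaotic, for every smoothing parameter | can be chaotic, for every smoothing parameter |

In the convergent case, the quantity that decreases is the pseudo-likelihood criterion of Jeon and Lin [10], studied further by Gu, Jeon, and Lin [8]. Those authors introduced it to avoid the normalizing integral in log-density estimation. The criterion is theirs. Its connection with the AR recursion appears to be new.

Iterations that freeze the coefficients of a nonlinear equation are known in numerical analysis as Kačanov schemes. Their convergence theory, as presented by Heid and Wihler [9], assumes that the frozen form is the derivative of a potential. We show in section 2.3 that the AR form is not. We do borrow the strategy of comparing the decrease in one step with the remaining error from Diening, Fornasier, Tomasi, and Wank [4]. Duality bounds for that error are used by Diening and Storn [5].

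Chapter 2 treats first-order penalties, and chapter 3 treats all higher orders. Proofs are collected at the end of each chapter.

### 1.3 The Recursive Estimator

Let $X_1,\dots,X_n$ be points of $[0,1]$ with empirical measure $\mu$. The definitions also make sense for any probability measure $\mu$ on $[0,1]$. Integrals without limits are over $[0,1]$.

Fix an integer $p\ge1$ and a smoothing parameter $\alpha>0$. Let $\mathcal H_p$ be the Sobolev space with norm $\|r\|^2=\int r^2+\int (r^{(p)})^2$. We impose no boundary conditions, so minimizers satisfy the natural ones. The space $\mathcal H_p$ embeds compactly in $C[0,1]$, and $\|r'\|_\infty\le C\|r\|$ when $p\ge2$.

For a positive continuous function $h$, put
$$B_h(f,r)=\int\frac{fr+\alpha f^{(p)}r^{(p)}}{h},\qquad J_h(f)=\tfrac12B_h(f,f)-\int\frac fh\,d\mu .$$

**Definition (AR Sequence).** In the *free* recursion, $T_\mu h$ is the minimizer of $J_h$ over $\mathcal H_p$. In the *constrained* recursion, it is the minimizer subject to $\int f=1$. Given a positive Lipschitz function $f_0$, the AR sequence is $f_{k+1}=T_\mu f_k$.

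Let $V=\mathcal H_p$ in the free case and $V=\{r\in\mathcal H_p:\int r=0\}$ in the constrained case. The normal equations are
$$B_h(T_\mu h,r)=\int\frac rh\,d\mu\qquad\text{for all } r\in V. \tag{1.1}$$

Every AR sequence in this work is shown to be strictly positive, so adding the condition $f\ge0$ changes nothing. The constrained recursion is then (3.8) of [2]. The free recursion is the one given there by (3.13) and (4.3). After multiplication by $n$, it is also the recursion for the Poisson intensity problem (3.24) of [2].

Note that $T_\mu(ch)=T_\mu h$ for $c>0$. Rescaling each free iterate to have unit mass therefore has no effect on later iterates.

## 2. First-Order Penalties

Throughout this chapter, $p=1$. Sections 2.1–2.3 concern the free recursion, and section 2.4 concerns the constrained one. We write $u_k=\log f_k$.

### 2.1 Representation of the Limit

With a uniform reference density and a first-derivative penalty, the criterion of Jeon and Lin [10] is
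$$E(u)=\int e^{-u}\,d\mu+\int u+\frac\alpha2\int (u')^2,\qquad u\in\mathcal H_1 .$$

**Theorem 2.1.** *The functional $E$ has a unique minimizer $u_*$, and $f_*=e^{u_*}$ is the only positive fixed point of the free recursion. The measure $m=e^{-u_*}\mu$ has mass one, and*
$$\alpha u_*'(x)=x-m[0,x]\quad\text{a.e.} \tag{2.1}$$

For a sample, $\log f_*$ is thus a continuous quadratic spline with knots at the data and second derivative $1/\alpha$ between them. The Jeon–Lin density estimate is $f_*/\int f_*$.

### 2.2 Convergence and Rates

We first check that the recursion can always be continued.

**Lemma 2.2.** *Every free iterate is positive and Lipschitz, and*
$$\alpha\|u_k'\|_\infty\le1+\alpha\|u_0'\|_\infty .$$
*If $f_0=1$, then also $u_k'\le\sqrt{2k/\alpha}$ a.e.*

Each step solves a linear problem for $f$, whereas $E$ is a nonquadratic functional of $\log f$. The two are nevertheless related exactly.

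**Theorem 2.3.** *Let $\delta=u_{k+1}-u_k$ for the free recursion. Then*
$$E(u_k)-E(u_{k+1})=\int(e^\delta-1-\delta)+\frac\alpha2\int(\delta')^2 . \tag{2.2}$$

The right side is non-negative and does not involve the data explicitly. It also controls the remaining error $\Delta_k=E(u_k)-E(u_*)$.

**Theorem 2.4.** *Let $c=(\tfrac32+\alpha\|u_0'\|_\infty)^2$. For every $\mu$, every $\alpha>0$, and every $k\ge0$, the free recursion satisfies*
$$\Delta_{k+1}\le\frac{c}{c+\alpha}\,\Delta_k\qquad\text{and}\qquad\|u_k-u_*\|_\infty\le\Delta_k+(1+\alpha^{-1/2})\sqrt{2\Delta_k}.$$
*In particular, if $f_0=1$, then*
$$\Delta_k\le\frac1{2\alpha}\Big(\frac9{9+4\alpha}\Big)^k .$$
*If $f_0=1$ and the sample lies in $[\frac12,1]$, then $\Delta_k\ge\Delta_0/192$ for all $k\le1/(32\alpha)$.*

So, from the uniform start and for small $\alpha$, the worst-case number of steps needed to reduce $\Delta_k$ by a large fixed factor is of exact order $1/\alpha$, whatever the sample size.

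### 2.3 Comparison with Penalized Likelihood

The penalty proposed in [2] would have Gateaux derivative
$$P'(f)(r)=\int \frac{f^{(p)}r^{(p)}}{f}.$$
No such functional exists, for any $p$. On the functions $f=a+bx^p$ with $a,b>0$, it would satisfy
$$\frac{\partial P}{\partial a}=0\qquad\text{and}\qquad\frac{\partial P}{\partial b}=b\,(p!)^2\int\frac{dx}{a+bx^p},$$
and the second expression depends on $a$. The fixed-point equations in Theorems 3.5 and 3.14 of [2] are correct, but this interpretation of them is not. For the free first-order recursion, no other penalty will serve either.

**Theorem 2.5.** *Fix $\alpha>0$, and let $n$ be sufficiently large. There is no class of positive functions with a real-valued functional $P$ on it, both independent of the sample, such that $f_*$ minimizes*
$$-\int\log f\,d\mu+P(f)$$
*over the class for every sample of size $n$. The same is true of $f_*/\int f_*$.*

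The term $\int f$ of the Poisson likelihood may be absorbed in $P$, so intensity estimation is included.

### 2.4 The Mass Constraint

By Theorem 2.4, rescaling each iterate to unit mass always gives a convergent sequence of densities. Imposing unit mass within each minimization does not.

**Theorem 2.6.** *There is an $\alpha>0$ with the following property. For every sufficiently large $n$, there are a sample of $n$ distinct points in $(0,1)$ and distinct positive Lipschitz densities $f$ and $g$ such that the constrained recursion has $T_\mu f=g$ and $T_\mu g=f$.*

We do not determine whether the constrained first-order recursion can fail to converge from the uniform start, or on an open set of samples.

### 2.5 Proofs

**Proof of Theorem 2.1.** The functional $E$ is continuous and strictly convex. Put $y=\int u+\|u'\|_2$, so that $u\le y$. Since $y+e^{-y}\ge|y|$, we have
$$E(u)\ge|y|-\|u'\|_2+\tfrac\alpha2\|u'\|_2^2 .$$
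Hence $E$ is coercive. Its unique minimizer is characterized by
$$\int r+\alpha\int u'r'=\int re^{-u}\,d\mu\qquad\text{for all }r\in\mathcal H_1. \tag{2.3}$$
This is (1.1) with $h=T_\mu h=e^u$. Taking $r=1$ shows that $m$ has mass one, and integration by parts gives (2.1). ∎

**Proof of Lemma 2.2.** Let $h$ be positive and Lipschitz, and let $f=T_\mu h$. Define
$$Q(x)=\int_0^x\frac fh-\int_{[0,x]}\frac{d\mu}h,\qquad Q(0-)=0 .$$
The normal equations say that
$$Q(1)=0\qquad\text{and}\qquad \alpha f'/h=Q\quad\text{a.e.} \tag{2.4}$$
Thus $f$ is Lipschitz. With $r=\min(f,0)$ in (1.1), we get $B_h(r,r)\le0$, so $f\ge0$.

Suppose that $f(x_0)=0$. Since $x_0$ is a minimum, $Q(x_0-)\le0\le Q(x_0)$. All jumps of $Q$ are downward, so both values vanish. It follows that $\alpha f'(x)/h(x)\le\int_{x_0}^xf/h$ for almost every $x>x_0$, and symmetrically on the left. Gronwall's inequality gives $f=0$, which contradicts $Q(1)=0$. Hence $f>0$.

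Next, let $\beta\ge0$ be a continuously differentiable function with
$$\alpha\beta'+\alpha\beta\,(\beta-h'/h)\ge1\quad\text{a.e.} \tag{2.5}$$
We claim that $f'/f\le\beta$ a.e. The function $y=Q-\alpha\beta f/h$ has bounded variation and equals $\alpha(f/h)(f'/f-\beta)$ a.e. As measures,
$$dy\le\frac fh\Big[1-\alpha\beta'-\alpha\beta\Big(\frac{f'}f-\frac{h'}h\Big)\Big]dx\le-\beta y\,dx .$$
So $y(x)\exp\int_0^x\beta$ is nonincreasing. Since $y(0-)\le0$, the claim follows.

The choice $\beta(x)=\|u_0'\|_\infty+x/\alpha$ now gives $u_k'\le\beta$ for all $k$, by induction. Reflection of the interval gives the corresponding lower bound.

Finally, put $b_k=\sqrt{2k/\alpha}$. Then $b_{k+1}(b_{k+1}-b_k)\ge\frac12(b_{k+1}^2-b_k^2)=1/\alpha$. If $u_k'\le b_k$, the constant $\beta=b_{k+1}$ therefore satisfies (2.5) with $h=f_k$. This proves the last assertion. ∎

**Proof of Theorem 2.3.** Write $w=u_k$ and $u=u_{k+1}$. In (1.1), take $h=e^w$ and $r=1-e^{-\delta}$. With $f=e^u$, we have
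$$\frac{fr}h=e^\delta-1,\qquad\frac{f'r'}h=u'\delta',\qquad\frac rh=e^{-w}-e^{-u}.$$
Therefore,
$$\int(e^{-w}-e^{-u})\,d\mu=\int(e^\delta-1)+\alpha\int u'\delta' .$$
The other terms of $E(w)-E(u)$ are
$$\int(w-u)+\frac\alpha2\int\big[(w')^2-(u')^2\big]=-\int\delta-\alpha\int u'\delta'+\frac\alpha2\int(\delta')^2 .$$
Adding the two equations gives (2.2). ∎

**Proof of Theorem 2.4.** Keep the notation $w$, $u$, and $\delta$. By (2.4), the number $Z=\int e^\delta$ also equals $\int e^{-w}d\mu$. Let $M$ be the distribution function of the probability measure $e^{-w}\mu/Z$, and put $G=\alpha w'+M-x$.

For $\varphi\in\mathcal H_1$, we have $\int\varphi-\int\varphi\,dM=\int(M-x)\varphi'$. Hence
$$E(w+\varphi)-E(w)=\int(Ze^{-\varphi}-Z+\varphi)\,dM+\int\Big[G\varphi'+\frac\alpha2(\varphi')^2\Big].$$
Minimizing each integrand pointwise, we obtain
$$\Delta_k\le(Z-1-\log Z)+\frac{\|G\|_2^2}{2\alpha}. \tag{2.6}$$

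Now introduce the probability density $v=e^\delta/Z$ and the quantity
$$R=-\int\log v=\int(v-1-\log v).$$
Identity (2.2) becomes
$$\Delta_k-\Delta_{k+1}=(Z-1-\log Z)+R+\frac\alpha2\|\delta'\|_2^2 . \tag{2.7}$$

Put $a=\alpha u'$ and $A=1+\alpha\|u_0'\|_\infty$. Equation (2.4) reads $av=\int_0^xv-M$. Consequently, $|a|v\le1$ and
$$G=a(1-v)+\Big(\int_0^xv-x\Big)-\alpha\delta' . \tag{2.8}$$
Lemma 2.2 gives $|a|\le A$, so $|a|\le A/\max(1,v)$. By Taylor's theorem,
$$v-1-\log v\ge\frac{(1-v)^2}{2\max(1,v)^2}.$$
The first term of (2.8) therefore has $L_2$ norm at most $A\sqrt{2R}$. The second is bounded by $\frac12\int|v-1|$, which is at most $\frac12\sqrt{2R}$ by Pinsker's inequality. Since $c=(A+\frac12)^2$, the Cauchy–Schwarz inequality gives
$$\|G\|_2^2\le\big(\sqrt{2cR}+\alpha\|\delta'\|_2\big)^2\le(c+\alpha)\big(2R+\alpha\|\delta'\|_2^2\big).$$
Combining this with (2.6) and (2.7), we get $\Delta_k\le(1+c/\alpha)(\Delta_k-\Delta_{k+1})$. This is the first assertion.

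For the second, put $z=u_k-u_*$. By (2.3),
$$\Delta_k=\int(e^{-z}-1+z)\,dm+\frac\alpha2\int(z')^2 . \tag{2.9}$$
We have $e^{-z}-1+z\ge z^2/(2+|z|)$, and $m$ has mass one. So $|z|\le\Delta_k+\sqrt{2\Delta_k}$ at some point. The oscillation of $z$ is at most $\|z'\|_2\le\sqrt{2\Delta_k/\alpha}$, and the uniform bound follows.

Now let $f_0=1$. Then $c=9/4$, and (2.6) with $k=0$ gives $\Delta_0\le1/(2\alpha)$.

If the sample lies in $[\frac12,1]$, then $u_*'=x/\alpha$ on $[0,\frac12)$ by (2.1). For $k\le1/(32\alpha)$, Lemma 2.2 gives $u_k'\le1/(4\alpha)$. By (2.9),
$$\Delta_k\ge\frac1{2\alpha}\int_{1/4}^{1/2}\Big(x-\frac14\Big)^2dx=\frac1{384\alpha}\ge\frac{\Delta_0}{192}.\qquad∎$$

**Proof of Theorem 2.5.** We use cyclic monotonicity, in the sense of Rockafellar [14]. Write $u_\mu$ for the minimizer of $E$. Suppose that $P$ exists, and take samples $\mu_1,\dots,\mu_N$ of size $n$, with $\mu_{N+1}=\mu_1$. Compare the estimate from each sample with the estimate from the next, and sum. The penalties cancel, leaving
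$$S=\sum_{j=1}^N\int(u_{\mu_{j+1}}-u_{\mu_j})\,d\mu_j\le0 . \tag{2.10}$$
Adding a constant to each $u_{\mu_j}$ does not change $S$, so the same inequality follows for the normalized estimate.

The map $\mu\mapsto u_\mu$ is continuous from weak convergence to uniform convergence. Indeed, $\|u_\mu'\|_\infty\le1/\alpha$ by (2.1), and $u_\mu$ has a zero because $\int e^{-u_\mu}d\mu=1$. These functions therefore form a precompact family, and every limit point satisfies (2.3) for the limiting measure. Any probability measure is a weak limit of samples of size $n\to\infty$. So it suffices to find probability measures with $S>0$.

For small $(s,t)$, let
$$u=a+s\cos\pi x+t\cos2\pi x,\qquad \mu=e^u(1-\alpha u'')\,dx,$$
where $a=O(s^2+t^2)$ is chosen so that $\mu$ has mass one. Then $\mu$ is positive, and $u=u_\mu$ by (2.3). Consider the one-form $\omega=\int(du)\,d\mu$, where $du$ is the differential of $u$ with respect to $(s,t)$. Integration by parts gives
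$$\omega=d\int e^u\Big(1+\frac\alpha2(u')^2\Big)+\frac\alpha2\int e^u(u')^2\,du .$$
Up to terms of third order in $(s,t)$, the last summand is
$$\frac{\alpha\pi^2}2\Big(st\,ds-\frac{s^2}4\,dt\Big),$$
which is not closed. Hence $\omega$ has a positive integral around some small oriented circle. The sums $S$ for fine subdivisions of that circle converge to this integral, so one of them is positive. ∎

**Proof of Theorem 2.6.** We construct a cycle for a smooth measure, and then pass to samples.

*Step 1: a smooth cycle.* Let $W(\theta)=-\log\cos\theta$. For $0<\Theta<\pi/2$, let $\vartheta$ be a half-oscillation of the equation
$$\vartheta''=-\kappa\tan\vartheta$$
from $-\Theta$ to $\Theta$, where $\kappa>0$ is chosen so that it occupies $[0,1]$. Then $\vartheta(1-x)=-\vartheta(x)$. With $H=W(\Theta)$, we have $(\vartheta')^2=2\kappa[H-W(\vartheta)]$. So $\vartheta'$ is positive inside the interval and vanishes at the endpoints.

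Put $\overline W=\int W(\vartheta(x))\,dx$. A change of variables gives
$$1-\frac{\overline W}H=\frac{\int_0^1[1-W(\Theta s)/H]^{1/2}\,ds}{\int_0^1[1-W(\Theta s)/H]^{-1/2}\,ds}.$$
Convexity gives $W(\Theta s)\le Hs$. By dominated convergence, the ratio tends to one as $\Theta\to\pi/2$. Also $H\to\infty$, so we can fix $\Theta$ with $H>2\overline W+\frac12$. Define
$$b=1+\frac1{2(H-\overline W)-1},\qquad\alpha=\frac{b-1}\kappa,\qquad m_0=1+b-\alpha(\vartheta')^2 .$$
The function $\alpha(\vartheta')^2$ has integral $b$ and maximum $b+2(b-1)\overline W<b+1$. Thus $m_0$ is a smooth positive density.

Let $f=1-\sin\vartheta$ and $g=1+\sin\vartheta$. These are positive densities whose derivatives vanish at the endpoints. The derivative of $\cos\theta/(1-\sin\theta)$ is $1/(1-\sin\theta)$, so
$$\alpha\Big(\frac{g'}f\Big)'=\frac{\alpha\vartheta''\cos\vartheta+\alpha(\vartheta')^2}f=\frac{g-m_0}f+b . \tag{2.11}$$
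The same equation holds with $f$ and $g$ exchanged. Since $b\int r=0$ for $r\in V$, equation (1.1) shows that $f$ and $g$ form a two-cycle for the measure $m_0\,dx$.

*Step 2: surjectivity.* For positive $f,g\in1+V$ and $\mu\in\mathcal H_1^*$, define $\Psi(f,g,\mu)\in(V\times V)^*$ by
$$\Psi(f,g,\mu)[r,s]=B_f(g,r)-\int\frac rf\,d\mu+B_g(f,s)-\int\frac sg\,d\mu .$$
This map is continuously differentiable, and $\Psi=0$ is the equation for a two-cycle.

At the point constructed in Step 1, the derivative with respect to $(f,g)$ is an isomorphism plus a compact operator. (The terms that arise from varying the weights are continuous in the supremum norm.) Its range is therefore closed and of finite codimension. We claim that the derivative becomes surjective when $m_0$ may also vary by smooth functions with integral zero.

Suppose that $(r,s)$ annihilates the enlarged range, and put $\rho=r/f$ and $\sigma=s/g$. Variation of $m_0$ shows that $\rho+\sigma$ is constant. Next, vary both $f$ and $g$ in the same direction $z\in V$. The first two terms of $\Psi$ contribute
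$$\int\frac{zr+\alpha z'r'}f-\int z\,\frac{(g-m_0)r+\alpha g'r'}{f^2}.$$
By (2.11) and $g'=-f'$, the last fraction equals
$$-b\rho-\alpha(\rho f'/f)'-\alpha\rho\,(f'/f)^2 .$$
Since $f'$ vanishes at the endpoints, the contribution simplifies to
$$\int\big[(1+b)z\rho+\alpha z'\rho'+\alpha z\rho\,(f'/f)^2\big].$$
Add the corresponding expression in $\sigma$ and $g$. Because $\rho+\sigma$ is constant, we obtain
$$\int z\,(f')^2\Big(\frac\rho{f^2}+\frac\sigma{g^2}\Big)=0\qquad\text{for all }z\in V.$$

The continuous function multiplying $z$ is therefore constant, and it vanishes at $x=0$. Since $f'\ne0$ on $(0,1)$, we have $\rho/f^2+\sigma/g^2=0$ there. At $x=\frac12$, where $f=g$, this shows that the constant $\rho+\sigma$ is zero. Elsewhere $f\ne g$, so $\rho=\sigma=0$. The claim is proved.

*Step 3: samples.* Choose a closed subspace $Y\subset V\times V$ and a finite-dimensional space $\mathcal N$ of smooth functions with integral zero, such that the derivative is an isomorphism on $Y\times\mathcal N$. The implicit function theorem gives continuous maps $\hat y(\zeta)\in Y$ and $\hat\nu(\zeta)\in\mathcal N$, defined for small $\zeta\in\mathcal H_1^*$ and vanishing at zero, with
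$$\Psi\big((f,g)+\hat y(\zeta),\;m_0+\hat\nu(\zeta)+\zeta\big)=0 .$$

Fix a closed ball about zero in $\mathcal N$ on which $m_0+\nu>0$. For $\nu$ in this ball, let $\mu_{n,\nu}$ be the empirical measure of the $(i-\frac12)/n$ quantiles of $m_0+\nu$, for $i=1,\dots,n$. Then $\zeta_n(\nu)=\mu_{n,\nu}-m_0-\nu$ is continuous in $\nu$ and has norm at most $1/n$.

For large $n$, the map $\nu\mapsto\hat\nu(\zeta_n(\nu))$ sends the ball into itself, and so it has a fixed point by Brouwer's theorem. At that point, $(f,g)+\hat y(\zeta_n(\nu))$ is a two-cycle for $\mu_{n,\nu}$. Its members converge uniformly to $f$ and $g$ as $n\to\infty$, so they are eventually positive and distinct. They are Lipschitz by the analogue of (2.4) with a Lagrange multiplier. ∎

## 3. Higher-Order Penalties

We now fix $p\ge2$ and $\alpha>0$. Everything in this chapter applies to both the free and the constrained recursion. The results are stated in section 3.1, and the construction behind them is described in section 3.2.

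### 3.1 Dynamics of the AR Sequence

**Theorem 3.1.** *Let $f_0$ be positive and Lipschitz, let $\Phi:[-1,1]\to(-1,1)$ be continuous, and let $\varepsilon>0$. There are numbers $t_0$ and $\lambda$ with $0<\lambda<t_0/2$, and for every sufficiently large $n$ a nonempty open set of samples in $(0,1)^n$, on which the following hold.*

1. *Every iterate $f_k$ is strictly positive.*
2. *For $k\ge1$, we have $f_{2k-1}(0)<t_0/4$, and $s_k=(f_{2k}(0)-t_0)/\lambda$ lies in $[-1,1]$.*
3. *For $k\ge1$, we have $|s_{k+1}-\Phi(s_k)|<\varepsilon$.*

By the second statement, the sequence does not converge. This applies in particular to the uniform start. The third statement says that the data can be chosen to make the even iterates follow any one-dimensional rule, with arbitrarily small error in each step.

**Corollary 3.2.** *Let $N\ge1$. For all sufficiently large $n$, each of the following occurs on some nonempty open set of samples of size $n$.*

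1. *The recursion has an orbit of positive functions with least period $2N$.*
2. *There are disjoint compact intervals $I_0$ and $I_1$ such that, for every sequence $(j_k)_{k\ge0}$ of zeros and ones, some positive AR sequence satisfies $f_{2k}(0)\in I_{j_k}$ for all $k$.*

The second property is what we mean by chaos. An open set of samples has positive probability under any density that is positive on $(0,1)$. We do not claim that this probability stays away from zero as $n$ increases.

### 3.2 The Construction

Let $q(x)=2x$ and $e(x)=1-2x$, and note that $e\in V$. The penalty annihilates both functions because $p\ge2$. So (1.1) can be written as
$$B_h(T_\mu h-q,r)=\int\frac rh\,(d\mu-q\,dx),\qquad T_\mu h-q\in V. \tag{3.1}$$

Let $K_h\in V$ represent evaluation at zero, so that $B_h(K_h,r)=r(0)$ for $r\in V$, and put $Z_h=K_h/h$. Taking $r=e$ and $r=K_h$ gives
$$\int Z_he=1\qquad\text{and}\qquad\int hZ_h^2\le h(0)Z_h(0). \tag{3.2}$$
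For a continuous function $\nu$ with $\int\nu=0$, define
$$\Gamma_\nu(h)=\int Z_h\nu .$$

The idea is as follows. If the data distribution is close to $q+\eta\nu$ for a small $\eta$, then $T_\mu h$ is close to $q$, and its value at zero is about $\eta\Gamma_\nu(h)$. In the next step, observations near zero receive a very large weight. A suitable small proportion of such observations produces an iterate whose value at zero is about $1/\Gamma_\nu(h)$.

The first lemma describes the effect of a nearly singular weight.

**Lemma 3.3.** *There is a function $\psi\in V$ with $\psi(0)=1$ and the following property. If $\epsilon\downarrow0$, and $g$ varies over positive continuous functions so that $g(x)/(2x+\epsilon)\to1$ uniformly, then*
$$\tfrac12\log(1/\epsilon)\,K_g\to\psi\quad\text{in }\mathcal H_p .$$

Put $h_t=q+t\psi$ and $t_1=1/(1+\|\psi'\|_\infty)$. For $0<t<t_1$, we have $h_t(0)=t$ and $h_t(x)\ge t+x$.

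Let $\mathcal L_c$ be the class of functions with values in $[c,1/c]$ and Lipschitz constant at most $1/c$. Let $d(\mu,\tilde\mu)$ be the $L_1$ distance between the distribution functions of two probability measures. The next lemma reduces two steps of the recursion to one dimension.

**Lemma 3.4.** *Fix $\nu$ as above, $c>0$, and $\gamma>0$. There are a probability measure $\mu_0$ and a number $\tau>0$ such that, whenever $d(\mu,\mu_0)<\tau$, $h\in\mathcal L_c$, and $\Gamma_\nu(h)\ge c$,*
$$T_\mu h>0,\qquad\|T_\mu h-q\|<\gamma,\qquad\|T_\mu^2h-h_{1/\Gamma_\nu(h)}\|<\gamma .$$

The reduced map is $t\mapsto1/\Gamma_\nu(h_t)$. After a change of scale, it can be made almost arbitrary. The device of prescribing finitely many derivatives and then rescaling is familiar from the work of Poláčik [13] on parabolic equations.

**Lemma 3.5.** *Given $f_0$, $\Phi$, and $\varepsilon$ as in Theorem 3.1, there are $\nu$, $t_0$, and $\lambda$, with $0<\lambda<t_0/2$ and $t_0+\lambda<t_1$, such that $\Gamma_\nu(f_0)=1/t_0$ and, for $|s|\le1$,*
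$$\Gamma_\nu(h_{t_0+\lambda s})>0\qquad\text{and}\qquad\Big|\frac1{\Gamma_\nu(h_{t_0+\lambda s})}-t_0-\lambda\Phi(s)\Big|<\lambda\varepsilon .$$

### 3.3 Proofs

**Proof of Lemma 3.3.** Let $V^0=\{r\in V:r(0)=0\}$. Functions in $V^0$ satisfy $|r(x)|\le Cx\|r\|$, so
$$\ell(r)=\int\frac{er}{2x}$$
is a bounded linear functional on $V^0$. Put $g_\epsilon=2x+\epsilon$. We may assume that $x\le g\le4$ and $\epsilon\le1$. The forms $B_g$ and $B_{g_\epsilon}$ then dominate a fixed multiple of $\|\cdot\|^2$.

Let $w_\epsilon$ minimize $\frac12B_{g_\epsilon}(w,w)-\ell(w)$ over $V^0$, with minimum value $\Lambda_\epsilon\le0$. The numbers $B_{g_\epsilon}(w_\epsilon,w_\epsilon)=\ell(w_\epsilon)$ are bounded. For $\epsilon'<\epsilon$, monotonicity of the forms gives
$$\Lambda_{\epsilon'}\ge\Lambda_\epsilon+\tfrac12B_{g_\epsilon}(w_{\epsilon'}-w_\epsilon,\;w_{\epsilon'}-w_\epsilon).$$
So $\Lambda_\epsilon$ converges as $\epsilon\downarrow0$, and $w_\epsilon$ converges in $\mathcal H_p$ to some $w_0\in V^0$. Define $\psi=e-w_0$.

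Now let $w_g\in V^0$ solve $B_g(w_g,r)=\int er/g$ for all $r\in V^0$. For such $r$,
$$|B_g(w_g-w_\epsilon,r)|\le C\|r\|\int\Big|\frac xg-\frac12\Big|+\Big\|\frac g{g_\epsilon}-1\Big\|_\infty B_g(w_\epsilon,w_\epsilon)^{1/2}B_g(r,r)^{1/2}.$$
The integral tends to zero by dominated convergence, and $B_g(w_\epsilon,w_\epsilon)$ is bounded. Taking $r=w_g-w_\epsilon$, we conclude that $\psi_g=e-w_g\to\psi$ in $\mathcal H_p$.

The function $\psi_g$ is $B_g$-orthogonal to $V^0$. For $r\in V$, we have $r-r(0)e\in V^0$, and therefore
$$B_g(\psi_g,r)=r(0)\int\frac{\psi_ge}g .$$
Since $|\psi_ge-1|\le Cx$, the last integral equals $\int1/g+O(1)$, which is asymptotic to $\frac12\log(1/\epsilon)$. As $K_g$ is $\psi_g$ divided by this integral, the result follows. ∎

**Proof of Lemma 3.4.** For small $\theta>0$, let $\eta=\theta^2/\log(1/\theta)$. Form $\mu_0$ from $(q+\eta\nu)\,dx$ by moving the mass of $[0,\theta]$ to an atom at zero. The atom has mass $a\sim\theta^2$. Since $\eta=o(\theta)$, the measure $\mu_0$ is a probability measure for small $\theta$. All estimates below are uniform in $h$ as $\theta\to0$.

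Write $g=T_{\mu_0}h=q+\eta\xi$. For $r\in V$, the function $r/h$ has Lipschitz constant at most $C\|r\|$. Moving the mass therefore changes its integral by $O(\theta^3)\|r\|$. By (3.1),
$$B_h(\xi,r)=\int\frac{r\nu}h+O(\theta^3/\eta)\|r\|,\qquad\text{where }\theta^3/\eta\to0 .$$
Hence $\|\xi\|$ is bounded, and the choice $r=K_h$ gives $\xi(0)=\Gamma_\nu(h)+o(1)$.

With $\epsilon=\eta\xi(0)$, we have $|g(x)-2x-\epsilon|\le C\eta x$. Thus $g$ is positive, $g\to q$ in $\mathcal H_p$, and Lemma 3.3 applies to $g$.

Next, write $T_{\mu_0}g=q+z$. By (3.1),
$$B_g(z,r)=\frac a\epsilon\,r(0)-\int_0^\theta\frac{qr}g+\eta\int_\theta^1\frac{\nu r}g .$$
Since $g\ge x$, the two integral terms are $O(\theta)\|r\|$. So $z=(a/\epsilon)K_g+O(\theta)$ in $\mathcal H_p$. Furthermore,
$$\frac a\epsilon\sim\frac{\log(1/\theta)}{\Gamma_\nu(h)}\sim\frac{\frac12\log(1/\epsilon)}{\Gamma_\nu(h)} .$$
Lemma 3.3 now gives $\|z-\psi/\Gamma_\nu(h)\|\to0$. Fix $\theta$ so that the conclusions hold for $\mu_0$ with $\gamma/2$ in place of $\gamma$.

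For this $\theta$, all the functions $h$ and $T_{\mu_0}h$ lie in one class $\mathcal L_{c'}$. On any such class, subtraction of the normal equations gives
$$\|T_\mu h-T_{\tilde\mu}\tilde h\|\le C\big(\|h-\tilde h\|_\infty+d(\mu,\tilde\mu)\big). \tag{3.3}$$
Here we use $|\int(r/h)\,d(\mu-\tilde\mu)|\le\|(r/h)'\|_\infty\,d(\mu,\tilde\mu)$. Two applications of (3.3), the second on $\mathcal L_{c'/2}$, complete the proof for sufficiently small $\tau$. ∎

**Proof of Lemma 3.5.** Write $Z_t$ for $Z_{h_t}$. We first show that the span of $\{Z_t:0<t<t_1\}$ has infinite dimension.

Otherwise, evaluation at zero would be bounded on that span with respect to the norm $\|Z\|_*^2=\int xZ^2$. By (3.2) and $h_t\ge x$,
$$\|Z_t\|_*^2\le tZ_t(0)\le Ct\|Z_t\|_* .$$
Then $Z_t\to0$ in a finite-dimensional space as $t\to0$. This contradicts $\int Z_te=1$.

It follows that the functions $t\mapsto\int Z_t\nu$, for continuous $\nu$, form an infinite-dimensional space. This remains true when $\nu$ is subject to the two linear conditions
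$$\int\nu=0\qquad\text{and}\qquad\Gamma_\nu(f_0)=0. \tag{3.4}$$
These functions are real analytic on $(0,t_1)$, because $1/h_t$, the form $B_{h_t}$, and its inverse all depend analytically on $t$.

Choose a polynomial $\Pi(s)=\sum_{j<N}c_js^j$ within $\varepsilon/2$ of $\Phi$ on $[-1,1]$. Take $N$ linearly independent functions from the space just described. Since they are analytic, their Wronskian is nonzero at some $t_0\in(0,t_1)$. So there are $\nu_0,\dots,\nu_{N-1}$ satisfying (3.4) with
$$\Gamma_{\nu_j}(h_t)=(t-t_0)^j+O(|t-t_0|^N).$$
Define
$$\nu=\frac e{t_0}-\frac1{t_0^2}\sum_{j<N}c_j\lambda^{1-j}\nu_j .$$
By (3.2), $\Gamma_e(h)=1$ for every $h$. Hence $\Gamma_\nu(f_0)=1/t_0$, and uniformly for $|s|\le1$,
$$\Gamma_\nu(h_{t_0+\lambda s})=\frac1{t_0}-\frac{\lambda\Pi(s)}{t_0^2}+O(\lambda^2).$$
The reciprocal is $t_0+\lambda\Pi(s)+O(\lambda^2)$, so any sufficiently small $\lambda$ will do. ∎

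**Proof of Theorem 3.1.** We may assume that $\|\Phi\|_\infty+\varepsilon<1$. Apply Lemma 3.5 with $\varepsilon/3$, and put $s(h)=(h(0)-t_0)/\lambda$. For $\omega>0$, consider the closed, bounded, convex set
$$U=\{h\in q+V:\ |s(h)|\le1,\ \|h-q-h(0)\psi\|\le\omega\}.$$
It is a neighborhood, within the slab $|s(h)|\le1$, of the compact segment $\{h_t:|t-t_0|\le\lambda\}$.

The functional $\Gamma_\nu$ is continuous on positive functions. So, for small $\omega$, every $h\in U$ satisfies $h\ge t_0/4$ and
$$\Big|\frac1{\Gamma_\nu(h)}-t_0-\lambda\Phi(s(h))\Big|<\frac{2\lambda\varepsilon}3 .$$
For some $c>0$, the set $U\cup\{f_0\}$ lies in $\mathcal L_c$, and $\Gamma_\nu\ge c$ on it.

Apply Lemma 3.4 with $\gamma$ sufficiently small in terms of $\omega$, $\lambda\varepsilon$, and $t_0$. Whenever $d(\mu,\mu_0)<\tau$, we obtain
$$T_\mu h>0,\qquad (T_\mu h)(0)<t_0/4,\qquad T_\mu^2h\in U\qquad\text{for }h\in U\cup\{f_0\},$$
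and
$$|s(T_\mu^2h)-\Phi(s(h))|<\varepsilon\qquad\text{for }h\in U. \tag{3.5}$$
The three assertions follow by induction. Finally, the samples in $(0,1)^n$ with $d(\mu,\mu_0)<\tau$ form an open set, which is nonempty for all large $n$. ∎

**Proof of Corollary 3.2.** We use the set $U$ from the preceding proof. By (3.3) and the compact embedding of $\mathcal H_p$, the map $T_\mu^2:U\to U$ is continuous and has precompact range.

For the first assertion, take disjoint closed intervals $A_1,\dots,A_N$ of positive length in $(-1,1)$. Let $\Phi$ send each interval to the midpoint of the next, cyclically. For small $\varepsilon$, inequality (3.5) shows that $T_\mu^2$ sends each of the convex sets $U\cap\{s\in A_j\}$ into the next.

Schauder's theorem gives a fixed point of $T_\mu^{2N}$ in the first set, and its least period under $T_\mu^2$ is $N$. Odd and even iterates are separated by their values at zero, so its least period under $T_\mu$ is $2N$.

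For the second assertion, we use the covering argument familiar from Li and Yorke [11]. Choose $\Phi$ with $\Phi(\pm\frac12)=-\frac34$ and $\Phi(\pm\frac14)=\frac34$, and take $\varepsilon<\frac14$. Let $A_0=[-\frac12,-\frac14]$, $A_1=[\frac14,\frac12]$, and $I_j=t_0+\lambda A_j$.

Call a path in $U$ *crossing* if the values of $s$ along it cover $[-\frac12,\frac12]$. For either $j$, a crossing path has a closed subpath on which $s$ stays in $A_j$ and runs from one endpoint of $A_j$ to the other. By (3.5), the image of this subpath under $T_\mu^2$ is again crossing.

Begin with the segment $\{h_t:|t-t_0|\le\lambda\}$, and select subpaths according to $j_0,j_1,\dots$ in turn. This produces nested nonempty compact intervals of values of $t$. Any $t$ in their intersection gives the required starting function $h_t$. ∎
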